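# Exact Pathwise Debt Envelopes for Wireless Networks with Hard Delay Constraints and Any Number of Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Hou and Kumar proposed judging a real-time wireless scheduler by the almost sure growth of its packet debts on the scale $\phi(t)=\sqrt{2t\log\log t}$. They bounded this growth for the maximum weighted debt first (MWDF) policy in special cases with one tight capacity constraint. We treat any frame length, any reliabilities in $(0,1)$, any positive weights, and any positive feasible requirement vector with at least one tight constraint. The largest weighted debt under MWDF, divided by $\phi(t)$, has an explicit upper limit $\kappa$, and no policy has a smaller one. Beyond this scale, an integral test decides which envelopes $\kappa\sqrt t\,\psi(t)$, with $\psi$ nondecreasing and $O(\log t)$, eventually contain that debt. The test depends on the number $r$ of tight constraints that attain $\kappa$. We also prove that some policy meets a given envelope if and only if the envelope passes the test for $r=1$, and we construct such a policy. Thus MWDF meets every attainable envelope exactly when $r=1$.

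## I. Introduction

An access point serves $N$ clients over unreliable channels. Slots are grouped into frames of $\tau$ slots. Each client has one new packet at the start of each frame, and the packet is dropped if it is undelivered when the frame ends. One transmission fits in a slot, and a transmission to client $i$ succeeds with probability $p_i$. Client $i$ requires $q_i$ deliveries per frame in the long run.

This model is due to Hou, Borkar and Kumar [1]. For a vector $v$ and a set $S$ of clients, write $v_S=\sum_{i\in S}v_i$. Let $w_i=q_i/p_i$, and let $\gamma_i$ be the geometric number of attempts that a packet of client $i$ needs. By [1], the requirements are feasible if and only if
$$w_S\le f(S):=E\min(\tau,\gamma_S)\quad\text{for every }S.\tag{1}$$
A nonempty set is *tight* if equality holds.

The debt $d_i(t)$ is $tq_i$ minus the number of deliveries to client $i$ in frames $0,\dots,t-1$. Given weights $\alpha_i>0$, the MWDF policy serves the clients in frame $t$ in decreasing order of $d_i(t)/(\alpha_ip_i)$, with ties broken arbitrarily. It fulfils every feasible requirement vector [1], but this says only that the positive parts of the debts are $o(t)$.

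Singh, Hou and Kumar [2] asked for the actual growth rate. They took $\alpha\equiv1$ and assumed that only the set of all clients is tight. With $c_i=q_i(1-p_i)/p_i^2$, their bound for $\tau=1$ is
$$\limsup_{t\to\infty}\frac{d_i(t)}{\phi(t)}\le\frac{p_i}{N}\sum_j\sqrt{c_j}.$$
They gave a similar bound for two clients and general $\tau$. For identical clients they gave the exact constant and optimality within a class of policies. They left the general case open.

Their sequel [3] extends the iterated logarithm analysis to frames longer than one slot. We know that paper only from its abstract, and we claim no priority for the leading constant when one constraint is tight. Later work concerns variances on the central limit scale. Guo and Hou [4] approximately minimize the total variance in the present model, assuming that no proper subset is tight. Under the same assumption, Guo et al. [5] characterize the achievable variances for ON–OFF channels, using debts divided by their target standard deviations. Wang and Hou [6] show, in a model without multi-slot frames, that the throughputs determine the total variance.

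We allow any number of tight sets and work on a finer scale. Throughout, $0<p_i<1$, $q_i>0$, (1) holds, and at least one set is tight. For a tight set $S$, let $J=(\tau-\gamma_S)^+$ be its idle time, and put
$$\sigma^2(S)=c_S+2(\tau-E\gamma_S)\,EJ-E[J^2]-(EJ)^2 .\tag{2}$$
This number is positive by Lemma 2. Define
$$D(t)=\max_i\frac{d_i(t)}{\alpha_ip_i},\qquad \kappa=\max_{S\text{ tight}}\frac{\sigma(S)}{\alpha_S}.\tag{3}$$
We call the maximizing sets *bottlenecks*, and write $r$ for their number.

An *envelope* is a positive nondecreasing function $\psi(t)=O(\log t)$. It is *met* if $D(t)\le\kappa\sqrt t\,\psi(t)$ for all large $t$. Put
$$\mathcal I_r(\psi)=\int^\infty\psi(t)^{2r-1}e^{-\psi(t)^2/2}\,\frac{dt}{t}.$$
For $r=1$ this is the Kolmogorov–Erdős integral [7]. The following results hold almost surely.

- MWDF meets $\psi$ if and only if $\mathcal I_r(\psi)<\infty$ (Theorem 1).
- No policy meets $\psi$ if $\mathcal I_1(\psi)=\infty$ (Theorem 2). Hence MWDF minimizes $\limsup D(t)/\phi(t)$ over all policies, and the minimum is $\kappa$. This answers the optimality question of [2].
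- If $\mathcal I_1(\psi)<\infty$, an explicit modification of MWDF, depending on $\psi$, meets $\psi$ (Theorem 3).

Several ingredients have precedents. Collapse onto a cone under MaxWeight appears in [8], and pathwise collapse estimates in [9]. Optimality of the leading constant parallels the large deviations optimality of drift minimizing policies [10]. Maxima of Brownian sums over ordered switching times are familiar from queues in series [11]. The main new step here is an upper bound on $D(t)$ obtained from an auxiliary random walk run backward in time. Its monotonicity leaves only $r-1$ free switching times, and these produce the exponent in $\mathcal I_r$.

Section II sets up the problem, and Section III collects probabilistic tools. Section IV bounds the largest debt along a fixed sample path. Section V analyzes MWDF, Section VI treats arbitrary policies, and Section VII concludes.

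## II. Problem Formulation

In each slot a policy either idles or transmits an undelivered packet. It may use all past outcomes and an independent random seed. Let $\mathcal F_t$ be generated by the seed and the variables $\gamma_i$ of the frames before $t$.

In frame $t$, let $u_i(t)$ be the number of attempts for client $i$. Let $\xi_i(t)$ equal $1/p_i$ if its packet is delivered, and $0$ otherwise. Put
$$b(t)=E[\xi(t)\mid\mathcal F_t]=E[u(t)\mid\mathcal F_t].$$
With $x_i=d_i/p_i$ we have
$$x(t)=M(t)+\sum_{l<t}\bigl(w-b(l)\bigr),\qquad M(t)=\sum_{l<t}\bigl(b(l)-\xi(l)\bigr).\tag{4}$$

Call a sequence $\omega$ with $\omega(0)=0$ *regular* if, for some $C$,
$$|\omega(t)-\omega(s)|\le C\sqrt{(t-s)\log(t+2)}\qquad(0\le s\le t).$$
The martingale $M$ has bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, it is almost surely regular under every policy. Constants $c,C$ may change from line to line. In pathwise statements they may depend on the path, but not on time.

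Since $u_S\le\min(\tau,\gamma_S)$, we always have $b_S(t)\le f(S)$. If the frame is served in a priority order, equality holds for every initial segment of that order. The function $f$ is submodular, being an average of concave functions of nonnegative sums. We use Edmonds' theorem [12] on the polytope
$$B=\{b:\ b_S\le f(S)\text{ for all }S,\text{ with equality for }S=\{1,\dots,N\}\}.$$
It states that the vertices of $B$ are the vectors $b$ of the priority orders, and that ordering by decreasing $y_i$ maximizes $y\cdot b$ over $B$. The same holds for any subset of the clients.

**Lemma 1.** *The tight sets form a chain $S_1\subsetneq\dots\subsetneq S_m$. On $S_m$, the vector $w$ is a convex combination of vectors of priority orders that have every $S_k$ as an initial segment.*

*Proof.* By submodularity and (1), a union of tight sets is tight. On the largest tight set, $w$ is therefore a convex combination of priority vectors. Each vector $b$ with positive coefficient satisfies $b_S=f(S)$ for every tight $S$.

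Suppose that a tight $S$ is not an initial segment of the corresponding order. Let $j$ be the first client outside $S$, and let $n<|S|$ be its number of predecessors.

If $n\ge\tau$, then $w_S=f(S)=\tau$, so $S\cup\{j\}$ violates (1). If $n<\tau$, then with positive probability the first $n$ attempts succeed and $j$ fails for the rest of the frame. On that event $u_S=n<\min(\tau,\gamma_S)$, contradicting $b_S=f(S)$. So all tight sets are initial segments of this order. ∎

Put $S_0=\emptyset$ and
$$G_k=S_k\setminus S_{k-1},\qquad a_k=\alpha_{G_k},\qquad A_k=\alpha_{S_k}.$$
For $v\in\mathbb R^N$, define $\bar v\in\mathbb R^m$ by $\bar v_k=v_{S_k}/A_k$. Let $\mathcal R$ be the set of the $r$ bottleneck indices. Sequences are extended to real times by rounding time down.

## III. Preliminary Results

We first show that all policies with small debts have the same asymptotic covariance. Define the symmetric matrix $Q$ by
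$$A_jA_kQ_{jk}=\sigma^2(S_j)+(E\gamma_{S_j}-w_{S_j})(w_{S_k}-w_{S_j})\qquad(j\le k).$$
Let $V(l)$ be the covariance matrix of $\bar\xi(l)$ given $\mathcal F_l$. Let $\Omega_0$ be the event that $D(t)^+=O(\sqrt t\log t)$.

**Lemma 2.** *The matrix $Q$ is positive semidefinite, with $Q_{kk}>0$ and $2Q_{jk}<Q_{jj}+Q_{kk}$ for $j\ne k$. Under any policy, almost surely on $\Omega_0$,*
$$\sum_{l<t}V(l)=tQ+O(\sqrt t\log t).$$

*Proof.* Fix a frame and condition on its past. For tight $S$, put
$$\epsilon(S)=w_S-b_S=E[\min(\tau,\gamma_S)-u_S].$$
The variable in brackets is a nonnegative integer. So the event $\mathcal E=\{u_S=\min(\tau,\gamma_S)\}$ has probability at least $1-\epsilon(S)$.

The variable $R=u_S-\xi_S$ is a sum of martingale differences over the slots. Hence
$$ER=0,\qquad ER^2=\sum_{i\in S}b_i\frac{1-p_i}{p_i}.$$
On $\mathcal E$ we have $\tau-\xi_S=J+R$. If also $J>0$, all packets of $S$ are delivered, so $R=\gamma_S-E\gamma_S=\tau-J-E\gamma_S$. Thus, on $\mathcal E$,
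$$(\tau-\xi_S)^2=R^2+2(\tau-E\gamma_S)J-J^2.$$
Both sides are bounded, and $E(\tau-\xi_S)=EJ+\epsilon(S)$. It follows that
$$\operatorname{Var}\xi_S=\sigma^2(S)+\sum_{i\in S}(b_i-w_i)\frac{1-p_i}{p_i}+O(\epsilon(S)).\tag{5}$$

Let $T\supset S$ also be tight. On $\mathcal E$, a client outside $S$ is served only if all packets of $S$ are delivered in the frame. So $(E\gamma_S-\xi_S)\,\xi_{T\setminus S}=0$ on $\mathcal E$, which gives
$$\operatorname{Cov}(\xi_S,\xi_{T\setminus S})=(E\gamma_S-w_S)(w_T-w_S)+O(\epsilon(S)+\epsilon(T)).\tag{6}$$

Sum (5) and (6) over the frames $l<t$. By (4), the total error is at most $C\max_{i\in S_m}|x_i(t)-M_i(t)|$. On $\Omega_0$ each $x_i(t)$ is at most $C\sqrt t\log t$, while $x_{S_m}\ge M_{S_m}$. Since $M$ is regular, the error is $O(\sqrt t\log t)$.

For the orders in Lemma 1, all $\epsilon(S_k)$ vanish. Averaging (5) and (6) shows that $Q$ is a convex combination of their covariance matrices. Under such an order, with first client $i$, the vector $\bar\xi$ takes each of the values $0$ and $p_i^{-1}(1/A_1,\dots,1/A_m)$ with positive probability. So neither $\bar\xi_k$ nor $\bar\xi_j-\bar\xi_k$ is constant. ∎

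The next lemma uses the standard coupling and blocking methods of Yurinskii [13] and Berkes and Philipp [14]. We include a proof because the covariance estimate holds only on $\Omega_0$.

We need Strassen's theorem [15]. Suppose two laws on $\mathbb R^m$ satisfy $P(A)\le P'(A^\delta)+\epsilon$ for all closed $A$, where $A^\delta$ is the closed $\delta$-neighbourhood. Then they have a coupling in which the distance exceeds $\delta$ with probability at most $\epsilon$.

**Lemma 3.** *Under any policy there is, on an enlarged probability space, a Brownian motion $W$ with covariance matrix $Q$ such that, almost surely on $\Omega_0$,*
$$\sup_{s\le t}|\bar M(s)-W(s)|=O(t^{0.46}).$$

*Proof.* Let block $j$ consist of the frames $j^{10}\le l<(j+1)^{10}$. Its length is $n_j=O(j^9)$. Put $K_j=n_jQ+j^6I$.

Keep the increments of $\bar M$ in this block as long as the running sum of their matrices $V(l)$ is at most $K_j$ in the semidefinite order, and discard the rest. This rule is predictable. To the sum of the kept increments add a conditionally centered Gaussian vector whose covariance is the unspent part of $K_j$. Call the result $U_j$.

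For a smooth bounded function $F$, put $\Psi(v,K)=EF(v+\mathcal N(0,K))$. Follow $\Psi$ along the block, with $v$ the partial sum and $K$ the unspent covariance. The next value of $K$ is predictable, and a kept increment has the same first two conditional moments as $\mathcal N(0,V(l))$. By Taylor's formula, each frame changes the conditional mean of $\Psi$ by at most $C\|D^3F\|_\infty$. Taking $F$ to be a mollified indicator gives
$$P(U_j\in A\mid\text{past of block }j)\le P(\mathcal N(0,K_j)\in A^\delta)+Cn_j\delta^{-3}.$$

Take $\delta=j^{3.6}$. Only finitely many conditional laws occur, since there are finitely many decision rules for a block. Using Strassen's theorem and fresh randomness in each block, we obtain vectors $U_j'\sim\mathcal N(0,K_j)$, each independent of the past of its block, with
$$P(|U_j-U_j'|>j^{3.6})\le Cj^{-1.8}.$$
The $U_j'$ are independent. After a further enlargement, we may write $U_j'$ as the increment of $W$ over block $j$ plus a $\mathcal N(0,j^6I)$ vector.

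On $\Omega_0$, Lemma 2 shows that for large $j$ nothing is discarded and the unspent covariance is $O(j^6)$. By Borel–Cantelli, the two added Gaussian vectors are then $O(j^3\log j)$, and the block increments of $\bar M$ and $W$ differ by $O(j^{3.6})$. The first $j$ blocks contribute $O(j^{4.6})$. Oscillations within block $j$ are $O(j^{4.5}\log j)$. ∎

Let $\bar\Phi$ be the standard normal tail. A bounded separable centered Gaussian process with variances at most $s^2$ satisfies
$$P(\sup Z>E\sup Z+s\lambda)\le\bar\Phi(\lambda)\qquad(\lambda\ge0).\tag{7}$$
This is the Gaussian isoperimetric inequality [16], combined with the fact that the median of the supremum is at most its mean [17].

**Lemma 4.** *Fix $c_0,C_0>0$, and let $\lambda$ be sufficiently large. Let $(Z_\theta)$ be such a process, and let $\Delta(\theta)\in[0,C_0]$ satisfy*
$$\operatorname{Var}Z_\theta\le1-c_0\Delta(\theta)+C_0\lambda^{-2},\qquad E\sup_{\Delta(\theta)\le\delta}Z_\theta\le C_0\sqrt\delta\quad(\delta\ge\lambda^{-2}).$$
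*Then $P(\sup Z>\lambda)\le C\bar\Phi(\lambda)$, where $C$ depends only on $c_0$ and $C_0$.*

*Proof.* We may assume $c_0C_0\le1/2$. By (7), the indices with $n\le\lambda^2\Delta<n+1$ contribute at most $\bar\Phi(\lambda_n)$, where
$$\lambda_n=\frac{\lambda-C_0\sqrt{n+1}/\lambda}{\sqrt{1-(c_0n-C_0)/\lambda^2}}.$$
Here $n\le C_0\lambda^2$. For large $\lambda$ we have $\lambda_n\ge\lambda/2$, and the inequality $1/(1-v)\ge1+v$ gives
$$\lambda_n^2\ge\lambda^2+c_0n/2-3C_0\sqrt{n+1}.$$
So $\bar\Phi(\lambda_n)\le C\bar\Phi(\lambda)\exp(2C_0\sqrt{n+1}-c_0n/4)$. Sum over $n$. ∎

## IV. The Largest Debt With Several Tight Constraints

This section concerns one fixed path. Let $\omega$ be a regular sequence in $\mathbb R^N$, and suppose that
$$z(t)=\omega(t)+\sum_{l<t}\bigl(w-b(l)\bigr),\qquad y_i=z_i/\alpha_i,\tag{8}$$
where $b(l)$ is the vector of an order that sorts $y(l)$ decreasingly. MWDF is the case $\omega=M$. Section VI uses a different $\omega$.

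Let $\mathcal K\subset\mathbb R^{S_m}$ be the cone of vectors that are constant on each $G_k$, with values nonincreasing in $k$.

**Lemma 5.** *From some time $t_0$ on, the clients of $S_m$ precede all others. The restriction of $y(t)$ to $S_m$ is within $O(\log t)$ of $\mathcal K$.*

*Proof.* For the first claim, use the inner product $\langle v,v'\rangle=\sum_iv_iv_i'/\alpha_i$. Let $b^*$ be the point of $B$ nearest to $w$, and put $v=w-b^*$. Then $b^*$ maximizes $\langle v,\cdot\rangle$ over $B$, while $b(t)$ maximizes $\langle z(t),\cdot\rangle$. Consequently
$$e(t):=z(t)-\omega(t)-tv=\sum_{l<t}(b^*-b(l))$$
satisfies $\langle e(t),b^*-b(t)\rangle\le C|\omega(t)|$. Its squared norm grows by at most $C(1+|\omega(t)|)=o(t)$ in frame $t$. Hence $z(t)/t\to v$.

Since $b^*$ is a maximizer, $b^*_S=f(S)$ for every upper level set $S$ of $(v_i/\alpha_i)$. For $S=\{i:v_i>0\}$ this gives $v_S\le0$, so that set is empty. Next, $\{i:v_i=0\}$ is tight or empty, so it lies in $S_m$. Finally, $v_{S_m}=f(S_m)-b^*_{S_m}\ge0$. Thus $v$ vanishes on $S_m$ and is negative elsewhere, which proves the first claim.

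Now restrict all vectors to $S_m$, with norm $\|y\|^2=\sum_i\alpha_iy_i^2$. Let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the sorted entries of $y$, and let $P_j$ be the set of the first $j$ clients. The maximum of $y\cdot(b-w)$ over priority vectors is the Lipschitz function
$$F(y)=\sum_{j<|S_m|}(y_{(j)}-y_{(j+1)})\bigl(f(P_j)-w_{P_j}\bigr).$$
Closing the gaps for which $P_j$ is not tight produces a vector of $\mathcal K$. So $F(y)\ge\delta\operatorname{dist}(y,\mathcal K)$ for some $\delta>0$.

Fix a large $T$, put $n=\lceil C_1\log(T+2)\rceil$ with $C_1\ge1$, and let $t_0\le s\le T-n$. During these $n$ frames $y$ moves by at most $Cn$. Let $\hat y$ be the point of $\mathcal K$ nearest to $y(s)$, and put $y^\perp=y(s)-\hat y$ and $\Delta(s)=\|y^\perp\|$.

For $s\le l<s+n$ we have $\hat y\cdot(w-b(l))\ge0$, because $b_{S_k}(l)\le w_{S_k}$ with equality for $k=m$. Therefore
$$y^\perp\cdot(w-b(l))\le y(s)\cdot(w-b(l))\le-F(y(l))+Cn\le-\delta\Delta(s)+Cn.$$
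Comparing $y(s+n)$ with $\hat y$ gives
$$\Delta(s+n)^2\le\Delta(s)^2-2\delta n\Delta(s)+C\Delta(s)\sqrt{n\log(T+2)}+Cn^2.$$
If $C_1$ is large, the third term is at most $\delta n\Delta(s)$. Then $\Delta(s+n)\le\Delta(s)$ whenever $\Delta(s)\ge Cn/\delta$. Since $\Delta$ changes by at most $Cn$ in $n$ frames, $\Delta(T)\le\Delta(t_0)+O(n)$. ∎

We now define two functionals that bound the largest entry of $y$. For $\mu\in\mathbb R^m$ put
$$H_j(\mu)=\sum_k\mu_k(1-A_j/A_k)^+\qquad(0\le j<m).$$
Let $\mathcal M_T$ be the set of right-continuous step functions $\mu:[0,T)\to\mathbb R_+^m$ such that $\sum_k\mu_k(s)\le1$ and every $H_j(\mu(s))$ is nonincreasing in $s$. For a path $X$ in $\mathbb R^m$ with $X(0)=0$, put
$$\Gamma_T(X)=\sup_{\mu\in\mathcal M_T}\int_0^T\mu\cdot dX,$$
where the integral is a finite sum of increments. Extending $\mu$ by zero shows that $\Gamma_T$ is nondecreasing in $T$.

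The map $\mu\mapsto(H_j(\mu))_j$ is triangular and invertible. So $\mu\cdot X=\sum_jH_j(\mu)X^{(j)}$ for fixed linear combinations $X^{(j)}$ of the coordinates of $X$. If $T_j(a)$ is the length of the interval $\{s:H_j(\mu(s))>a\}$, then
$$\int_0^T\mu\cdot dX=\sum_j\int_0^1X^{(j)}(T_j(a))\,da.\tag{9}$$
In particular, $\Gamma_T$ is Lipschitz for the supremum norm, uniformly in $T$. For continuous $X$, the integral is $L^1$-continuous on $\mathcal M_T$, so the Gaussian processes below are separable.

For $\mathcal R'=\{k_1>\dots>k_{r'}\}\subseteq\mathcal R$, put
$$\Lambda_T^{\mathcal R'}(X)=\sup_{0=s_0\le\dots\le s_{r'}=T}\ \sum_{j=1}^{r'}\bigl[X_{k_j}(s_j)-X_{k_j}(s_{j-1})\bigr].$$
This functional is also uniformly Lipschitz. Let $e_k$ be the unit vectors. Since $H_j(e_k)$ is nondecreasing in $k$, we have $\Lambda_T^{\mathcal R'}\le\Gamma_T$.

**Lemma 6.** *Under (8),*
$$\Lambda_T^{\mathcal R}(\bar\omega)-O(\log T)\le\max_iy_i(T)\le\Gamma_T(\bar\omega)+O(\log T).$$

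*Proof.* By Lemma 5, $\max_iy_i(T)=\bar z_1(T)+O(\log T)$. Also $\bar z_k(s)\ge\bar z_{k'}(s)-C\log T$ for $k<k'$ and $s\le T$. Each $\bar z_k-\bar\omega_k$ is nondecreasing. Applying the last two facts alternately along $s_0\le\dots\le s_r$ proves the lower bound.

For the upper bound, let $0<k<m$ and $\vartheta_k=a_k/(a_k+a_{k+1})$. Then
$$A_k=(1-\vartheta_k)A_{k-1}+\vartheta_kA_{k+1}.\tag{10}$$
Suppose that $z_{S_k}-\omega_{S_k}$ increases in a frame $l\in[t_0,T]$. Then some client of $S_m\setminus S_k$ precedes a client of $S_k$. By Lemma 5, at time $l$,
$$z_{S_k}-(1-\vartheta_k)z_{S_{k-1}}-\vartheta_kz_{S_{k+1}}
=\frac{a_ka_{k+1}}{a_k+a_{k+1}}\left(\frac{z_{G_k}}{a_k}-\frac{z_{G_{k+1}}}{a_{k+1}}\right)\le C\log T.$$
After increasing $C$, this also holds at every $l\le t_0$.

Given $k$ and $s\le T$, let $s'$ be the last frame before $s$ in which $z_{S_k}-\omega_{S_k}$ increased, or $0$ if there is none. We obtain
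$$z_{S_k}(s)\le\omega_{S_k}(s)-\omega_{S_k}(s')+(1-\vartheta_k)z_{S_{k-1}}(s')+\vartheta_kz_{S_{k+1}}(s')+C\log T.\tag{11}$$
At the two ends, $z_{S_0}=0$ and $z_{S_m}(s)\le\omega_{S_m}(s)+C$.

Iterate (11) along an auxiliary random walk started at $(1,T)$. From $(k,s)$ with $0<k<m$, the walk gives the label $k$ to the frames $s',\dots,s-1$. It then moves to $(k+1,s')$ with probability $\vartheta_k$, and to $(k-1,s')$ otherwise. On reaching $k\in\{0,m\}$, it gives that label to all remaining frames and stops.

The first coordinate is a fixed finite birth–death chain, so the expected number of moves does not depend on $T$. Let $\zeta(l)$ be the label of frame $l$, and write $P',E'$ for the law of the walk. Then
$$z_{S_1}(T)\le E'\sum_{l<T}\bigl[\omega_{S_{\zeta(l)}}(l+1)-\omega_{S_{\zeta(l)}}(l)\bigr]+C\log T
=A_1\int_0^T\mu\cdot d\bar\omega+C\log T,$$
where $\mu_k(l)=A_kP'(\zeta(l)=k)/A_1$.

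By (10), the value of $A_k$ along the chain is a bounded martingale. The step at which frame $l$ is labelled is a stopping time of the chain, and it is nonincreasing in $l$. Optional sampling shows that $\sum_k\mu_k(l)=1$, and that
$$H_j(\mu(l))=E'(A_{\zeta(l)}-A_j)^+/A_1$$
is nonincreasing in $l$. Hence $\mu\in\mathcal M_T$. ∎

## V. The General Case Under the MWDF Policy

We now show that, for Brownian input, the two sides of Lemma 6 obey the same integral test.

**Lemma 7.** *For large $\lambda$, $\;P(\Gamma_1(W)>\kappa\lambda)\le C\lambda^{2r-2}\bar\Phi(\lambda)$.*

*Proof.* Scale so that $\kappa=1$, and put $Z_\mu=\int_0^1\mu\cdot dW$. We have $Q_{kk}=1$ for $k\in\mathcal R$. By Lemma 2, all other entries of $Q$ are at most $1-c$, for some $c\in(0,1)$. So
$$1-\operatorname{Var}Z_\mu=\int_0^1(1-\mu^{\mathsf T}Q\mu)\,ds\ge c\int_0^1\Bigl(1-\max_{k\in\mathcal R}\mu_k(s)\Bigr)ds.\tag{12}$$

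The number $\sum_jH_j(e_k)$ is strictly increasing in $k$. Fix a sufficiently small $\eta_0>0$. On the set of times where $\max_{k\in\mathcal R}\mu_k(s)>1-\eta_0$, the maximizing index $k(s)$ must then be nonincreasing. Extend it to a nonincreasing step function $k:[0,1)\to\mathcal R$. At all times,
$$|\mu(s)-e_{k(s)}|_1\le\frac{2}{\eta_0}\Bigl(1-\max_{k\in\mathcal R}\mu_k(s)\Bigr).$$

Round the jump times of $e_{k(\cdot)}$ to multiples of $1/\lceil\lambda^2\rceil$, and call the result $\mu^\circ$. By (12),
$$\Delta(\mu):=\int_0^1|\mu-\mu^\circ|_1\,ds\le C(1-\operatorname{Var}Z_\mu)+C\lambda^{-2}.$$
There are at most $C\lambda^{2r-2}$ possible functions $\mu^\circ$. Fix one, and consider the $\mu$ assigned to it. It suffices to verify the second hypothesis of Lemma 4 for this class.

Let $T_j^\circ(a)$ be the times in (9) for $\mu^\circ$. They take at most $r+1$ values. If $\Delta(\mu)\le\delta$, then
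$$\int_0^1|T_j(a)-T_j^\circ(a)|\,da=\int_0^1|H_j(\mu)-H_j(\mu^\circ)|\,ds\le C\delta.$$
By (9), with $s^\circ$ ranging over those values,
$$Z_\mu-Z_{\mu^\circ}\le C\sqrt\delta+\sum_{j,s^\circ}\ \sup_{s\ge0}\left(|W^{(j)}(s)-W^{(j)}(s^\circ)|-\frac{|s-s^\circ|}{\sqrt\delta}\right).$$
Each supremum has mean $O(\sqrt\delta)$ by Brownian scaling, and $EZ_{\mu^\circ}=0$. Apply Lemma 4 and sum over $\mu^\circ$. ∎

Write $L(t)=\sqrt{\log\log t}$.

**Lemma 8.** *Let $\psi$ be an envelope.*

*(i) If $\mathcal I_r(\psi)<\infty$, then almost surely $\Gamma_t(W)\le\kappa\sqrt t\,(\psi(t)-1/L(t))$ for all large $t$.*

*(ii) If $\mathcal R'\subseteq\mathcal R$ has $r'\ge1$ elements and $\mathcal I_{r'}(\psi)=\infty$, then almost surely $\Lambda^{\mathcal R'}_t(W)>\kappa\sqrt t\,(\psi(t)+1/L(t))$ for arbitrarily large $t$.*

*Proof.* We first reduce to $L\le\psi\le2L$. If $\psi(t)\le L(t)$ for arbitrarily large $t$, every $\mathcal I_k(\psi)$ diverges. This is clear for bounded $\psi$. Otherwise, by monotonicity, the integral up to such a $t$ is at least $ce^{-L(t)^2/2}\log t$. Also $\mathcal I_k(2L)<\infty$. Therefore replacing $\psi$ by $\hat\psi=\min(\max(\psi,L),2L)$ preserves convergence and divergence.

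In case (i), $\hat\psi\le\psi$ eventually. In case (ii), part (i) applied to $2L$ shows that late crossings for $\hat\psi$ occur only where $\hat\psi<2L$, and there $\hat\psi\ge\psi$. This justifies the reduction.

(i) Put $t_n=\exp(n/\log n)$ and $\lambda_n=\psi(t_n)$. Then $\log(t_{n+1}/t_n)\asymp\lambda_n^{-2}$. A violation in $[t_n,t_{n+1}]$ implies
$$\Gamma_{t_{n+1}}(W)>\kappa\sqrt{t_{n+1}}\,(\lambda_n-C/\lambda_n).$$
By scaling and Lemma 7, its probability is at most a constant times
$$\lambda_n^{2r-2}\bar\Phi(\lambda_n)\le C\int_{t_{n-1}}^{t_n}\psi^{2r-1}e^{-\psi^2/2}\,\frac{dt}t.\tag{13}$$
These bounds are summable.

(ii) Now put $T_n=8^n$ and $\lambda_n=\psi(T_n)+1/L(T_n/2)$, so that $\lambda_n^2\asymp\log n$. Let $s_0=0$. For $1\le j\le r'$, let $s_j$ range over the multiples of $1/\lceil\log n\rceil$ in $[(2j-1)/(2r'),\,j/r']$. The variables
$$Z_{n,s}=\frac1{\kappa\sqrt{T_ns_{r'}}}\sum_{j=1}^{r'}\bigl[W_{k_j}(T_ns_j)-W_{k_j}(T_ns_{j-1})\bigr]$$
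are standard normal. The event $E_{n,s}=\{Z_{n,s}>\lambda_n\}$ implies the required crossing at time $T_ns_{r'}\in[T_n/2,T_n]$. The number of grid points at level $n$ is of order $\lambda_n^{2r'}$, so
$$\sum_{n,s}P(E_{n,s})\ge c\sum_n\psi(T_n)^{2r'-1}e^{-\psi(T_n)^2/2}=\infty.$$

For standard normals with correlation $\rho$ and thresholds $1\le\lambda\le\lambda'$, we use
$$P(Z>\lambda,Z'>\lambda')\le\bar\Phi(\lambda)e^{-\lambda^2(1-\rho)/4},\tag{14}$$
and, when $|\rho|\le1/2$,
$$P(Z>\lambda,Z'>\lambda')\le\bar\Phi(\lambda)\bar\Phi(\lambda')\bigl(1+C|\rho|\lambda\lambda'e^{|\rho|\lambda\lambda'}\bigr).\tag{15}$$
The first follows by considering $Z+Z'$. The second holds because the derivative of the left side in $\rho$ is the joint density at $(\lambda,\lambda')$.

Consider a pair $E_{n,s},E_{n',s'}$ with $n,n'\ge n_0$. If $n\ne n'$, the overlap of the time intervals gives $|\rho|\le2^{-|n-n'|}$. There are three cases.

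- Suppose $n=n'$. For $j<r'$, the two sums use different coordinates of $W$ between $s_j$ and $s_j'$. Lemma 2 and the normalization give $\rho\le1-c|s-s'|_1$. By (14), the sum of the joint probabilities over $s'$ is at most $CP(E_{n,s})$.
- Suppose $0<|n-n'|\le\log\max(n,n')$. Charge the pair to the event with the smaller threshold, say $E_{n,s}$. It has $O((\log n)^{r'+1})$ such partners. By (14), each contributes at most $e^{-\lambda_n^2/8}P(E_{n,s})$, so the total is again at most $CP(E_{n,s})$.
- For all other pairs, (15) bounds the joint probability by $1+o(1)$ times the product of the probabilities, uniformly as $n_0\to\infty$.

The Chung–Erdős inequality [18] states that $P(\bigcup E)\ge(\sum P(E))^2/\sum P(E\cap E')$ for a finite family of events. Apply it to the levels $n_0\le n\le n_1$ and let $n_1\to\infty$. Some event with $n\ge n_0$ occurs with probability $1-o(1)$ as $n_0\to\infty$. Hence infinitely many occur almost surely. ∎

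**Theorem 1.** *Let $0<p_i<1$ and $q_i,\alpha_i>0$, and suppose that (1) holds with at least one tight set. Under MWDF, for every envelope $\psi$,*
$$P\bigl(D(t)>\kappa\sqrt t\,\psi(t)\text{ infinitely often}\bigr)=\begin{cases}0,&\mathcal I_r(\psi)<\infty,\\1,&\mathcal I_r(\psi)=\infty.\end{cases}$$
*In particular, almost surely,*
$$\limsup_{t\to\infty}\frac{D(t)}{\phi(t)}=\kappa,\qquad
\limsup_{t\to\infty}\frac{(D(t)^+)^2/(\kappa^2t)-2\log\log t}{\log\log\log t}=2r+1.$$

*Proof.* Apply Lemma 6 with $\omega=M$. Since $M$ is regular and $\Gamma_t$ is Lipschitz, $\Omega_0$ has probability one. Lemma 3 then gives, for real $t$,
$$\Lambda_t^{\mathcal R}(W)-O(t^{0.46})\le D(\lfloor t\rfloor)\le\Gamma_t(W)+O(t^{0.46}).$$
The errors are $o(\sqrt t/L(t))$, so Lemma 8 proves the test.

For the last assertions, take $\psi^2=2\log\log t+a\log\log\log t$. Then $\mathcal I_r(\psi)<\infty$ exactly when $a>2r+1$. ∎

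## VI. Optimality Among All Policies

The assumptions of Theorem 1 remain in force. The next bound covers policies that idle, randomize, or change priorities within a frame.

**Theorem 2.** *If $\psi$ is an envelope with $\mathcal I_1(\psi)=\infty$, then under every policy, almost surely, $D(t)>\kappa\sqrt t\,\psi(t)$ infinitely often.*

*Proof.* The event that $\psi$ is met is contained in $\Omega_0$. Fix $k\in\mathcal R$. Almost surely on that event, (4) and Lemma 3 give
$$D(\lfloor t\rfloor)\ge\bar x_k(t)\ge\bar M_k(t)\ge W_k(t)-O(t^{0.46}).$$
By Lemma 8(ii) with $\mathcal R'=\{k\}$, the event has probability zero. ∎

**Corollary 1.**

*(a) Every policy has $\limsup D(t)/\phi(t)\ge\kappa$ almost surely, and MWDF attains equality.*

*(b) Under MWDF, $\limsup d_i(t)/\phi(t)=\kappa\alpha_ip_i$ almost surely for every client $i$ in a bottleneck.*

*(c) Let $v\in(0,\infty)^N$. Some policy has $\limsup d_i(t)/\phi(t)\le v_i$ almost surely for all $i$ if and only if*
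$$\sum_{i\in S}v_i/p_i\ge\sigma(S)\quad\text{for every tight }S.$$
*In that case, serving in decreasing order of $d_i/v_i$ achieves these bounds.*

*Proof.* For (a), use Theorem 1, and Theorem 2 with $\psi=\sqrt2L$.

For (b), let $k\in\mathcal R$. Since $\bar x_k\ge\bar M_k$, Lemma 3 and the law of the iterated logarithm for $W_k$ give times along which $\liminf\bar x_k/\phi\ge\kappa$. This ratio is a weighted average of the ratios $x_i/(\alpha_i\phi)$ for $i\in S_k$, each of which has upper limit at most $\kappa$. So each tends to $\kappa$ along those times.

For (c), take $\alpha_i=v_i/p_i$, a weighting analogous to that of [5]. The stated condition is then $\kappa\le1$, and (a) applies. ∎

In the setting of [2], part (b) gives the exact value $p_i\sigma(\{1,\dots,N\})/N$ for every client. For $\tau=1$ this is $p_i(\sum_jc_j)^{1/2}/N$, which is smaller than the bound of [2] by a factor of up to $\sqrt N$.

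### A. Meeting a Prescribed Envelope

We now prove the converse of Theorem 2. MWDF moves debt between the groups $G_k$ whenever their levels meet. The policy below postpones each transfer until a group reaches the envelope.

Fix an envelope $\psi$ with $\mathcal I_1(\psi)<\infty$, and put
$$\eta=(A_1/A_m)^2,\qquad\epsilon=\eta/4,\qquad\beta=1/2+\epsilon.$$

**Lemma 9.** *There is a positive nondecreasing function $\chi$ on $(0,\infty)$ such that $t^{-\epsilon}\chi(t)$ is nonincreasing, $\mathcal I_1(\chi)<\infty$, and eventually $L\le\chi\le\min(\psi,2L)-1/L$.*

*Proof.* Let $\psi_1=\min(\psi,2L)-1/L$ beyond a large time, and let $\psi_1$ be constant before that time. It is nondecreasing and $\mathcal I_1(\psi_1)<\infty$. We may assume that it is positive and that $\epsilon(\psi_1^2-1)\ge1$. Put
$$\chi(t)=\inf_{0<v\le1}v^{-\epsilon}\psi_1(vt)=t^\epsilon\inf_{0<s\le t}s^{-\epsilon}\psi_1(s).$$
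The two expressions give the two monotonicity properties, and $\chi\le\psi_1$.

Let $g(x)=xe^{-x^2/2}$. If $\epsilon(x^2-1)\ge1$, then $g(v^{-\epsilon}x)\le vg(x)$ for $0<v\le1$. Since $g\circ\psi_1$ is nonincreasing,
$$g(\chi(t))\le\sup_{0<v\le1}v\,g(\psi_1(vt))\le\int_0^1g(\psi_1(vt))\,dv.$$
Integrating against $dt/t$ gives $\mathcal I_1(\chi)\le C\int_0^1(1+\log(1/v))\,dv<\infty$. As in Lemma 8, this forces $\chi\ge L$ eventually. ∎

Put $h(t)=\kappa\sqrt t\,\chi(t)$ and $h(0)=0$. Then
$$h(s)\ge(s/t)^\beta h(t)\qquad(s\le t).\tag{16}$$
In particular $0\le h(t)-h(s)\le h(t)(t-s)/t$, so $h$ is regular.

**Lemma 10.** *Almost surely, for all large $s_1$ and all $s_1\ge\dots\ge s_m\ge s_{m+1}=0$,*
$$\Xi(s):=\sum_{k=1}^mA_k\bigl[W_k(s_k)-W_k(s_{k+1})\bigr]\le\sum_{k=1}^ma_kh(s_k).$$

*Proof.* Put $v_k=s_k/s_1$ and $P_k=\sum_{j\le k}(A_j^2-A_{j-1}^2)v_j$. Since $Q_{kk}\le\kappa^2$, we have $\operatorname{Var}\Xi(s)\le\kappa^2s_1P_m$.

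For $k\ge2$ and $j\in\{k-1,k\}$, the weighted arithmetic–geometric mean inequality gives
$$P_j\ge A_j^2v_k+A_1^2(1-v_k)\ge A_j^2\bigl(v_k+\eta(1-v_k)\bigr)\ge A_j^2v_k^{1-\eta}.$$
Hence
$$\sqrt{P_k}-\sqrt{P_{k-1}}=\frac{(A_k^2-A_{k-1}^2)v_k}{\sqrt{P_k}+\sqrt{P_{k-1}}}\le a_kv_k^{\beta+\epsilon},$$
and so $\sqrt{P_m}\le\sum_ka_kv_k^{\beta+\epsilon}$. Define
$$Z_s=\frac{\Xi(s)}{\kappa\sqrt{s_1}\sum_ka_kv_k^\beta},\qquad\Delta(s)=\sum_k\min(v_k,1-v_k).$$
Since $v^\beta-v^{\beta+\epsilon}\ge\epsilon v(1-v)$ on $[0,1]$, we obtain $\operatorname{Var}Z_s\le1-c\Delta(s)$.

Let $t_n=\exp(n/\log n)$ and $\lambda=\chi(t_n)$. By (16), a violation with $s_1\in[t_n,t_{n+1}]$ implies $Z_s>\lambda$. Rescale time so that $1\le s_1\le1+C\lambda^{-2}$. Divide the vectors $s$ into at most $m$ classes according to the vector $v^\circ\in\{0,1\}^m$ obtained by rounding $v$.

Within one class, if $\Delta(s)\le\delta$ and $\delta\ge\lambda^{-2}$, then $|s-v^\circ|\le C\delta$. The Brownian maximal inequality gives $E\sup|\Xi(s)-\Xi(v^\circ)|\le C\sqrt\delta$ over these $s$. The denominators of $Z_s$ and $Z_{v^\circ}$ are at least $\kappa a_1$. They differ by at most $C\sqrt\delta$, because $1/2\le\beta\le1$. Thus $E\sup Z_s\le C\sqrt\delta$.

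Lemma 4 bounds the probability of a violation by $C\bar\Phi(\chi(t_n))$. This is summable, by (13) with $r=1$ and $\psi=\chi$. ∎

The policy uses reference processes built by the reflection recursion for queues in series. Put $X_0=0$ and $X_m=M_{S_m}$. For $k=m-1,\dots,1$, put
$$X_k(t)=M_{S_k}(t)+\max_{s=0,\dots,t}\bigl[X_{k+1}(s)-a_{k+1}h(s)-M_{S_k}(s)\bigr].\tag{17}$$
Let $\theta_k=(X_k-X_{k-1})/a_k$. The access point can compute these numbers at the start of frame $t$, since it knows $M(0),\dots,M(t)$.

The *shifted debt policy* serves the clients in decreasing order of
$$y_i(t)=\begin{cases}d_i(t)/(\alpha_ip_i)-\theta_k(t),&i\in G_k,\\ d_i(t)/(\alpha_ip_i),&i\notin S_m.\end{cases}$$

**Theorem 3.** *If $\psi$ is an envelope with $\mathcal I_1(\psi)<\infty$, the shifted debt policy built from $\psi$ meets $\psi$ almost surely. Consequently, MWDF meets every envelope that some policy can meet if and only if $r=1$.*

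*Proof.* Sums and running maxima of regular sequences are regular, so each $\theta_k$ is almost surely regular. Thus (8) holds with $\omega_i=M_i-\alpha_i\theta_k$ on $G_k$, and $\omega_i=M_i$ outside $S_m$.

By (17), each $\omega_{S_k}=M_{S_k}-X_k$ is nonincreasing. So $\Gamma_t(\bar\omega)\le0$, and Lemma 6 gives
$$D(t)\le\max\bigl(0,\theta_1(t),\dots,\theta_m(t)\bigr)+O(\log t).$$
In particular, $\Omega_0$ has probability one.

Taking $s=t$ in (17) shows that $\theta_k(t)\le h(t)$ for $k\ge2$. Unrolling (17), with $s_{m+1}=0$, gives
$$a_1\bigl(\theta_1(t)-h(t)\bigr)=\max_{t=s_1\ge\dots\ge s_m\ge0}\ \sum_{k=1}^m\bigl[M_{S_k}(s_k)-M_{S_k}(s_{k+1})-a_kh(s_k)\bigr],$$
where the maximum is over integers. By Lemmas 3 and 10, this is at most $O(t^{0.46})$. Hence $D(t)\le h(t)+O(t^{0.46})$, which is eventually below $\kappa\sqrt t\,\psi(t)$ by Lemma 9.

If $r=1$, Theorems 1 and 2 show that MWDF meets every attainable envelope. If $r\ge2$, the envelope given by $\psi^2=2\log\log t+4\log\log\log t$ has $\mathcal I_1(\psi)<\infty=\mathcal I_r(\psi)$. The shifted debt policy meets it, and MWDF does not. ∎

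**Example.** Two bottlenecks can occur with the unit weights of [2]. Take $N=\tau=2$, $p_1=p_2=p$ and $q=(p(2-p),p^2)$. The tight sets are $\{1\}$ and $\{1,2\}$, and (2) gives
$$\sigma^2(\{1\})=\frac{(2-p)(1-p)^2}{p},\qquad\sigma^2(\{1,2\})=\frac{2(1-p)}p.$$
For $p=(3-\sqrt3)/2$, both sets are bottlenecks. The coefficient of $\log\log\log t$ in Theorem 1 is then $5$, while the shifted debt policy can meet the envelope with any coefficient above $3$.

## VII. Conclusions and Further Work

For unreliable channels and positive requirements on the boundary of the rate region, MWDF minimizes the largest weighted debt on the iterated logarithm scale. The optimal constant is given by (2) and (3). On the finer scale of integral tests, MWDF is optimal exactly when the bottleneck is unique. With several bottlenecks, postponing transfers of debt removes the loss.

Two questions remain. For clients of $S_m$ outside every bottleneck, we have the upper bound $\kappa\alpha_ip_i$ but not the exact individual constant. Also, the shifted debt policy depends on the envelope, and we do not know whether one policy can meet all attainable envelopes when $r\ge2$.
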